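# Q-Learning for Factored Workloads with Makespan Costs: Under Local Coverage, the Sample Size Does Not Grow with the Number of Processors

Claude

*Autonomous unpublished manuscript*

**Abstract** Motivated by run-time remapping in parallel computing, this paper determines how much data is needed to control $r$ processors whose workloads follow unknown and possibly different Markov laws. The workloads move independently given the states of boundedly many known neighbors, and each local situation appears in an observation with probability at least $\alpha$. For a known makespan cost, discount factor $\beta$, and a fixed number of actions, a Q-learning algorithm attains expected normalized loss $\varepsilon$ from $O(\alpha^{-1}\varepsilon^{-2}(1-\beta)^{-2})$ independent observations, whatever the value of $r$. An arbitrary bounded cost adds a term $\alpha^{-1}\log r$. For two actions, large $r$, and small $\varepsilon$ and $\alpha$, both terms are optimal up to constants. In contrast, there is a remapping model in which estimating the transition probabilities by any method and then optimizing requires order $\sqrt r$ observations.

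**Keywords** Q-learning · Dynamic remapping · Factored Markov decision processes · Minimax rate · Certainty equivalence

## 1 Introduction

This paper asks how the data needed to learn a control policy for a parallel computer grow with the number of processors. We show that they need not grow at all when the interactions are local and every local situation is observed with positive frequency.

In a bulk synchronous computation, all processors wait at a barrier after each step. A step therefore costs the largest of the $r$ workloads, which is called the makespan. The workloads drift, and at each barrier a controller may pay to redistribute them. Yin, Xu, and Wang [1] formulated this decision as a Markov control problem with a known transition matrix. With $m$ load levels per processor, that matrix has $m^r$ rows.

In [2], the same authors argued that estimating such a matrix takes too much data, and they proposed Q-learning [3] instead. Their analysis is asymptotic for a fixed state space. It leaves open whether learning from a moderate amount of data is possible on a large machine, and whether estimation is really at a disadvantage.

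We answer both questions for factored models. Let $H$ be the effective horizon, and let $\alpha$ be a lower bound on the probability that an observation shows a given neighborhood in a given state under a given action. The main results are as follows.

1. For a fixed number of actions and neighborhoods of bounded size, Q-learning attains expected loss $\varepsilon$ from any prescribed initial state with
$$O\Big(\frac1\alpha\Big[\frac{H^2}{\varepsilon^2}+\log\kappa\Big]\Big)$$
independent observations. Here $\kappa$ measures the sensitivity of the known cost. It equals $1$ for the makespan and is at most $r$ for every cost (Theorem 3.1).
2. For two actions, $\beta\ge1/2$, small $\varepsilon$ and $\alpha$, and sufficiently many processors, this is the minimax sample size up to absolute constants (Theorem 4.1).
3. In a remapping model with makespan cost, every method that estimates the unknown probabilities and follows an optimal policy of the fitted model needs order $\sqrt r$ observations. With the other parameters fixed, empirical frequencies attain this order (Theorem 4.2).

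Learning in factored Markov decision processes goes back to Kearns and Koller [4]; see also [5, 6]. Those works treat exploration, assume no coverage, and obtain bounds that grow polynomially with the number of factors. The closest work is that of Lu et al. [7], who sample many factors at once from a simulator and recombine the samples for Q-learning. Their bounds hold uniformly over the states and contain the logarithm of the number of states, which here is of order $r$. Recombination is also used for data augmentation in [8].

Our recursion is a form of the phased Q-learning of Kearns and Singh [9]. When a simulator is available, guarantees free of the number of states are known, with a sample size exponential in the horizon [10] or dependent on the complexity of a policy class [11]. Our variance argument follows Azar et al. [12], whose tabular rate is $H/\varepsilon^2$ per state-action pair in our normalization, up to logarithms. A sample size independent of the number of buyers was found for posted pricing in [13]. A square-root threshold related to ours appears in sample amplification [14].

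What is new here is the optimal rate, the treatment of situations that were never observed, and the separation from all parameter estimators. The second point matters because, for large $r$, many processors typically have local situations on which the data say nothing.

Section 2 describes the model and the algorithm. Section 3 proves the error bound and applies it to long-running computations. Section 4 gives the lower bounds, and Sect. 5 discusses the scope of the results.

## 2 Q-Learning Algorithms

Processor $j\in\{1,\dots,r\}$ has a state in a set $S_j$ with at most $m$ elements. A *configuration* is a vector $x\in\prod_jS_j$. At each step the controller chooses one of $A\ge2$ actions.

Each processor has a known neighborhood $I_j\subset\{1,\dots,r\}$ with $|I_j|\le d$, which may contain $j$. Its *context* is $z_j(x,a)=((x_i)_{i\in I_j},a)$. The transition probabilities are
$$P(y\mid x,a)=\prod_{j=1}^r p_j\big(y_j\mid z_j(x,a)\big).\tag{1}$$
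The local laws $p_j$ are unknown, and no relation among them is assumed.

The cost $c(x,a)\in[0,1]$ is known. For $0<\beta<1$ and a policy $\pi$, possibly randomized and history dependent, put
$$J^\pi(x)=(1-\beta)E_x^\pi\sum_{t\ge0}\beta^tc(X_t,a_t),\qquad J^*(x)=\inf_\pi J^\pi(x),$$
$$Q^*(x,a)=(1-\beta)c(x,a)+\beta\sum_yP(y\mid x,a)J^*(y).$$
These quantities lie in $[0,1]$. The *loss* of $\pi$ at $x$ is $J^\pi(x)-J^*(x)$.

In the remapping problem, action $0$ continues the computation and action $1$ restores a fixed balanced configuration. The cost is a multiple of the makespan plus a charge for action $1$.

The data are $N$ *snapshots* $(x^s,a^s,y^s)$, each recording one transition of the whole machine. Given $0<\varepsilon<1$, set
$$H=\Big\lceil\frac1{1-\beta}\Big\rceil,\quad L=\Big\lceil\ln\frac8\varepsilon\Big\rceil,\quad K=LH,\quad B=\Big\lceil\Big(\frac{480}{\varepsilon}\Big)^2H\ln A\Big\rceil,\tag{2}$$
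$$b_t=\big\lceil Be^{-\lfloor t/H\rfloor}\big\rceil,\qquad n=\sum_{t=0}^{K-1}b_t\le3HB.$$

**Local clocks.** For each processor $j$ and context $z$, list the outcomes $y_j^s$ of the snapshots with $z_j(x^s,a^s)=z$, in order of appearance. Each list thus advances on its own clock. Call a list *short* if it has fewer than $n$ entries.

A *masked configuration* is one in which some coordinates may be replaced by the symbol $*$. Its cost is defined as the minimum of $c$ over all ways of filling in those coordinates. Processor $j$ is *available* at a masked pair $(x,a)$ if no coordinate in $I_j$ is masked and the list $(j,z_j(x,a))$ is not short.

For $1\le k\le n$, define a masked configuration $F_k(x,a)$ as follows. Its $j$th coordinate is the $k$th entry of the list $(j,z_j(x,a))$ if $j$ is available, and is $*$ otherwise.

**Recursion.** Divide $\{1,\dots,n\}$ into fixed disjoint batches $\mathcal B_0,\dots,\mathcal B_{K-1}$ with $|\mathcal B_t|=b_t$. Start with $V_K=0$. For $t=K-1,\dots,0$, define on masked configurations
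$$Q_t(x,a)=(1-\beta)c(x,a)+\frac\beta{b_t}\sum_{k\in\mathcal B_t}V_{t+1}(F_k(x,a)),\qquad V_t(x)=\min_aQ_t(x,a).\tag{3}$$
Each phase of (3) is a run of Q-learning with stepsizes $1,\frac12,\frac13,\dots$, in which the target is held fixed during the phase.

**Policy.** The controller keeps a masked copy $\widetilde X_t$ of the true configuration, with $\widetilde X_0=X_0$. It sets $\widetilde X_{t+1,j}=X_{t+1,j}$ if $j$ is available at $(\widetilde X_t,a_t)$, and $\widetilde X_{t+1,j}=*$ otherwise. At time $t<K$, the learned policy $\widehat\pi$ chooses the first minimizer of $Q_t(\widetilde X_t,\cdot)$. From time $K$ on, it uses a fixed action.

**Remark 2.1** No table over configurations has to be stored. The values needed for a decision can be found by unrolling (3) from the current masked configuration. For the makespan cost and fixed $\beta,\varepsilon,A,d,m$, this takes $O(r)$ operations. The constant is exponential in the horizon. Our results concern the amount of data, and we make no claim of computational efficiency in $H$.

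## 3 Convergence Analysis

Fix an initial configuration $x$. We use the following conditions.

**(A1)** The snapshots are independent. The pair $(x^s,a^s)$ has a law $\nu$, and $y^s$ has conditional law $P(\cdot\mid x^s,a^s)$ as in (1).

**(A2)** There is an $\alpha>0$ such that $\nu\{z_j=z\}\ge\alpha$ for every pair $(j,z)$ that can occur along a trajectory from $x$. If this holds for all pairs $(j,z)$, we speak of *full coverage*.

**(A3)** There is a $\kappa\ge1$ with the following property. For every $(y,a)$ there are weights $w_j(y,a)\ge0$ with sum at most $\kappa$ such that, for all configurations $y'$,
$$c(y',a)\ge c(y,a)-\sum_{j:\,y'_j\ne y_j}w_j(y,a).$$

**Remark 3.1** Remapping produces (A1) at run time. One remaps, lets the computation run for an independently drawn number of steps, records one transition under a randomly chosen action, and repeats. The law $\nu$ need not be known.

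Condition (A2) involves only $d$ processors at a time. Every individual configuration may have exponentially small probability.

For loads in $[0,1]$, the makespan satisfies (A3) with $\kappa=1$: put weight one on a most heavily loaded processor. The largest load minus the mean load, and the largest minus the smallest, satisfy it with $\kappa=2$. A charge depending only on the action needs no weight. Every cost satisfies (A3) with $\kappa=r$.

**Theorem 3.1** *There is an absolute constant $C$ such that, under (A1)–(A3), if*
$$N\ge\frac C\alpha\Big[\frac{H^2\ln(A(d+1))}{\varepsilon^2}+\ln\kappa\Big],\tag{4}$$
*then*
$$EJ^{\widehat\pi}(x)-J^*(x)\le\varepsilon,\qquad \max_aE|Q_0(x,a)-Q^*(x,a)|\le\varepsilon.$$
*The expectations are over the snapshots.*

The proof rests on two lemmas. The first analyzes (3) for exact samples. It allows arbitrary dependence among the values of one random map at different states.

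**Lemma 3.1** *Consider any finite Markov decision model with $A$ actions, costs in $[0,1]$, and kernel $P$. Let $F_1,\dots,F_n$ be independent random maps such that $F_k(y,a)$ has law $P(\cdot\mid y,a)$ for every $(y,a)$. Define $Q_t$ by (2)–(3), and let $\widehat\pi$ minimize $Q_t$ at time $t<K$. Then, for every $x$ and $a$,*
$$EJ^{\widehat\pi}(x)-J^*(x)\le\varepsilon/4,\qquad E|Q_0(x,a)-Q^*(x,a)|\le\varepsilon/2.$$

*Proof of Lemma 3.1* The maps in batch $t$ are independent of $V_{t+1}$. Hence
$$EQ_t=(1-\beta)c+\beta P(EV_{t+1}).$$
Since $EV_t\le\min_aEQ_t$ and $V_K=0\le J^*$, backward induction gives
$$EV_0\le J^*,\qquad EQ_0\le Q^*.\tag{5}$$
It remains to compare the computed value with the true cost of $\widehat\pi$.

*Step 1: Decomposition.* Given the maps, run $\widehat\pi$ in the true model from $x$, and put
$$W_t=(1-\beta)\sum_{s<t}\beta^sc(X_s,a_s)+\beta^tV_t(X_t).$$
Fix $\ell<L$. On the block $\ell H\le t<(\ell+1)H$, the batch size has a constant value $b$. For $t$ in this block, write $f_t=\beta^{t+1-\ell H}V_{t+1}$ and define
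$$\zeta_t=Pf_t(X_t,a_t)-\frac1b\sum_{k\in\mathcal B_t}f_t(F_k(X_t,a_t)),\qquad \mu_t=f_t(X_{t+1})-Pf_t(X_t,a_t).$$
Let $v_t$ be the variance of $f_t$ under $P(\cdot\mid X_t,a_t)$. Denote the sums of $\zeta_t,\mu_t,v_t$ over the block by $Z,M,\Lambda$.

By (3) and the choice of $a_t$,
$$W_{(\ell+1)H}-W_{\ell H}=\beta^{\ell H}(Z+M).\tag{6}$$
After division by $\beta^{\ell H}$, the left side is a difference of two numbers in $[0,1]$. Thus $|Z+M|\le1$. Given the maps, the $\mu_t$ are martingale differences with conditional variances $v_t$. Therefore
$$E\Lambda=EM^2\le2+2EZ^2.\tag{7}$$
Also, $\Lambda\le H/4$.

*Step 2: Change of policy.* Suppose for the moment that the actions are chosen independently and uniformly. The trajectory is then independent of the maps.

Given the trajectory and the batches after $t$, the variable $\zeta_t$ is an average of $b$ independent centered variables, each bounded by one in absolute value and with variance $v_t$. Since $e^s\le1+s+s^2$ for $|s|\le1$, the conditional mean of $\exp(\lambda\zeta_t-\lambda^2v_t/b)$ is at most one whenever $|\lambda|\le b$. The terms with index greater than $t$ do not involve batch $t$. Integrating out the batches in increasing order shows that $\exp(\lambda Z-\lambda^2\Lambda/b)$ has mean at most one.

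Put $u=(\ell+1)H\ln A$. Given the maps, a path containing $(\ell+1)H$ actions is at most $e^u$ times as likely under $\widehat\pi$ as under uniform actions. Consequently, under $\widehat\pi$,
$$E\exp(\lambda Z-\lambda^2\Lambda/b)\le e^u,\qquad|\lambda|\le b.\tag{8}$$

*Step 3: Second moment.* Since $H\ge2$, we have $u\ge1$ and $2H\le2^H\le e^u$. Suppose first that $u/b\le1/128$. For $1\le i\le H$, let $\lambda_i=\sqrt{ub/i}\le b$, and set
$$R=\Big(\max_{1\le i\le H}\big\{\lambda_i|Z|-\lambda_i^2\Lambda/b\big\}-3u\Big)^+.$$
By (8) and a union bound over $i$ and the two signs, $\Pr(R>s)\le e^{-u-s}$ for $s\ge0$. Hence $ER^2\le2e^{-u}\le1/H$.

Take $i=\lfloor\Lambda\rfloor+1\le H$. Then $\lambda_i^2\Lambda/b\le u$, so $\lambda_i|Z|\le4u+R$. It follows that
$$Z^2\le\frac{32u^2(\Lambda+1)+2HR^2}{ub}.$$
Taking expectations and using (7),
$$EZ^2\le\frac ub(32E\Lambda+34)\le\frac ub(98+64EZ^2).$$
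Thus $EZ^2\le196u/b$. Writing $F$ for the collection of maps, we obtain
$$E\big|E[Z\mid F]\big|\le14\sqrt{u/b}.\tag{9}$$
If $u/b>1/128$, then (9) still holds, because $E[Z\mid F]=E[Z+M\mid F]\in[-1,1]$.

*Step 4: Summation.* The cost incurred from time $K$ on is at most $\beta^K\le e^{-L}$. Moreover, $\beta^{\ell H}\le e^{-\ell}$ and $b\ge Be^{-\ell}$. By (6) and (9),
$$E|J^{\widehat\pi}(x)-V_0(x)|\le e^{-L}+14\sqrt{\frac{H\ln A}{B}}\sum_{\ell\ge0}\sqrt{\ell+1}\,e^{-\ell/2}\le\frac\varepsilon4.\tag{10}$$
The last step uses (2) and the Cauchy–Schwarz inequality, by which the series is at most $(1-e^{-1/2})^{-3/2}<4.1$. Together with (5), this proves the first assertion.

For the second, force the first action to be $a$ and start from $W_0=Q_0(x,a)$. Steps 1–4 are unchanged. The resulting policy costs at least $Q^*(x,a)$, so $E(Q^*(x,a)-Q_0(x,a))^+\le\varepsilon/4$. By (5), the mean of the negative part is no larger. □

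The second lemma bounds the effect of masking. Let $\mathcal G$ be the $\sigma$-algebra generated by the pairs $(x^s,a^s)$. It determines which lists are short. For any policy $\pi$, let $\widetilde J^\pi(x)$ be its cost when $c(X_t,a_t)$ is replaced by $c(\widetilde X_t,a_t)$.

**Lemma 3.2** *Assume (A1)–(A3) and $\alpha N\ge2n$. There is a $\mathcal G$-measurable variable $\Delta$ such that $0\le J^\pi(x)-\widetilde J^\pi(x)\le\Delta$ for all policies $\pi$, and*
$$E\Delta\le e^{-L}+\kappa\,(A(d+1))^Ke^{-\alpha N/8}.$$

*Proof of Lemma 3.2* By (A3) and the definition of the masked cost,
$$0\le c(X_t,a_t)-c(\widetilde X_t,a_t)\le\sum_jw_j(X_t,a_t)1_{\{\widetilde X_{t,j}=*\}}.\tag{11}$$
Let $(X_t,a_t)$ now be a trajectory under independent uniform actions, generated independently of the data. The comparison of path probabilities in Step 2 shows that we may take
$$\Delta=\beta^K+A^K(1-\beta)\sum_{t<K}\beta^tE\big[c(X_t,a_t)-c(\widetilde X_t,a_t)\mid\mathcal G\big].$$

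Condition on this trajectory. By (A2) and the Chernoff bound, each list that it meets is short with probability at most $\delta=e^{-\alpha N/8}$. Let $q_t$ be the largest conditional probability that a given coordinate is masked at time $t$. A coordinate is masked only if its list is short or one of its neighbors was masked. Hence $q_0=0$ and $q_{t+1}\le\delta+dq_t$, which gives $q_t\le\delta(d+1)^t$.

The weights in (11) are fixed under this conditioning and have sum at most $\kappa$. The bound on $E\Delta$ follows. □

*Proof of Theorem 3.1* Condition on $\mathcal G$. The outcomes $y_j^s$ are then independent, and each belongs to exactly one list. Therefore $F_1,\dots,F_n$ are independent exact samples for the following *masked model*: available processors move independently according to their laws $p_j$, and all others move to $*$.

Given the entire past of the true trajectory, $\widetilde X_{t+1}$ is distributed according to this model. Observing the masked coordinates therefore cannot lower its optimal values $\widetilde J^*$ and $\widetilde Q^*$. In particular, $\inf_\pi\widetilde J^\pi(x)=\widetilde J^*(x)$. Lemma 3.2 yields
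$$0\le J^*(x)-\widetilde J^*(x)\le\Delta,\qquad 0\le Q^*(x,a)-\widetilde Q^*(x,a)\le\Delta.$$
Applying Lemma 3.1 to the masked model, we obtain
$$EJ^{\widehat\pi}(x)-J^*(x)\le\frac\varepsilon4+E\Delta,\qquad E|Q_0(x,a)-Q^*(x,a)|\le\frac\varepsilon2+E\Delta.$$
For a sufficiently large absolute constant $C$, condition (4) implies both $\alpha N\ge2n$ and
$$\alpha N\ge8\big[\ln(8\kappa/\varepsilon)+K\ln(A(d+1))\big].$$
Then $E\Delta\le\varepsilon/4$, and the theorem follows. □

For a computation that runs indefinitely, the discount can be removed. Put $\beta=1-\varepsilon$, and suppose that remapping always restores a configuration $x^\circ$. Start $\widehat\pi$ at $x^\circ$. After each of its steps, independently with probability $\varepsilon$, spend one step remapping and restart $\widehat\pi$ with a fresh clock and no masked coordinates. Let $\widehat g$ be the long-run average cost of this policy, given the data. Let $g^*$ be the optimal long-run average cost from $x^\circ$.

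**Theorem 3.2** *In this setting, assume (A1)–(A3) at $x^\circ$ and $J^*(x^\circ)=\min_yJ^*(y)$. There is an absolute constant $C'$ such that $E\widehat g\le g^*+2\varepsilon$ whenever*
$$N\ge C'\alpha^{-1}\big[\varepsilon^{-4}\ln(A(d+1))+\ln\kappa\big].$$

The condition on $J^*$ says that the balanced configuration is the best starting point. It holds, for example, if $x^\circ$ is the least configuration in the coordinatewise order, the cost is nondecreasing, and the local laws are stochastically monotone.

*Proof* A cycle has mean length $\varepsilon^{-1}+1$ and mean cost at most $\varepsilon^{-1}J^{\widehat\pi}(x^\circ)+1$. The renewal reward theorem gives $\widehat g\le J^{\widehat\pi}(x^\circ)+\varepsilon$.

Under any policy, the Bellman equation gives
$$(1-\beta)Ec(X_t,a_t)\ge EJ^*(X_t)-\beta EJ^*(X_{t+1}).$$
Averaging over $t$ shows that $g^*\ge\min_yJ^*(y)=J^*(x^\circ)$. Now apply Theorem 3.1 with $H=\lceil1/\varepsilon\rceil$. □

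## 4 Rate of Convergence

We first show that the rate in Theorem 3.1 cannot be improved. We then compare it with the rate attainable by estimation.

Consider systems with binary local states, two actions, and $d\le4$ that satisfy (A1)–(A3) with full coverage. A *learning rule* maps the snapshots to a policy. It may be told the neighborhoods, the cost, $\nu$, and the initial configuration. Let $N^*$ be the least sample size such that, for every choice of these, some rule has expected loss at most $\varepsilon$ for all local laws.

**Theorem 4.1** *There are absolute constants $c_0,C_0,\varepsilon_0>0$ with the following property. If $\beta\ge1/2$, $\varepsilon\le\varepsilon_0$, $\alpha\le1/32$, and $r\ge\max\{C_0H^2,\kappa+1\}$, then*
$$\frac{c_0}\alpha\Big[\frac{H^2}{\varepsilon^2}+\ln\kappa\Big]\le N^*\le\frac{C_0}\alpha\Big[\frac{H^2}{\varepsilon^2}+\ln\kappa\Big].$$

*Proof* The upper bound is Theorem 3.1. We prove the two terms of the lower bound separately.

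*The horizon term.* Let $h\in\{H,H+1\}$ be odd, let $0<\theta\le1/(2h)$, and let $\sigma\in\{-1,1\}^h$ be unknown. The system has the following processors.

- A switch $g$ keeps its state.
- Coins $\xi_1,\dots,\xi_h$ move to state $1$ with probabilities $\frac12+g\sigma_i\theta$.
- A shift register $u_0,\dots,u_T$ serves as a clock. The cell $u_0$ moves to $0$, and $u_t$ copies $u_{t-1}$.
- For $1\le i\le h$, a guess $\gamma_i$ copies the action when $u_{i-1}=1$. Otherwise it keeps its state.
- For $1\le i,k\le h$, a score moves to $1_{\{\xi_i=\gamma_i\}}$ when $u_{h+k-1}=1$. Otherwise it keeps its state.
- A Boolean circuit of fan-in two tests whether fewer than half of the $h^2$ scores equal one. Each gate is a processor whose next state is the gate function of its current inputs.
- An output processor copies the last gate when $u_T=1$. Otherwise it keeps its state.

A tree of binary adders gives such a circuit with $O(h^2)$ gates and depth $O(h)$. Take $T$ to be $2h$ plus this depth. Unused processors move to $0$. The cost is the state of the output processor, so (A3) holds with $\kappa=1$.

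Under $\nu$, the action and all coordinates are independent and uniform, except that $g=1$ with probability $2\alpha$. Every context then has probability at least $\alpha$. The initial configuration has $g=u_0=1$ and all other coordinates zero.

The guesses are fixed by the first $h$ actions, before any scored coin is drawn. Call $\gamma_i$ correct if $2\gamma_i-1=\sigma_i$. Given the guesses, the scores are independent. They have mean $\frac12+\theta$ for a correct guess and $\frac12-\theta$ for a wrong one. With $k$ wrong guesses, the expected cost is $\beta^{T+1}\phi(k)$, where $\phi(k)$ is the probability that fewer than half of the scores equal one. Since $T=O(H)$ and $\beta\ge1/2$, we have $\beta^{T+1}\ge c_1$ for an absolute constant $c_1>0$.

Lowering the mean of one score by $2\theta$ raises this probability by $2\theta$ times the probability that the other scores split evenly. For fair scores, an even split has probability at least $1/(2h)$. Conditionally on an even split, each fair score is still marginally fair. By Jensen's inequality, the likelihood ratio of the actual scores to the fair ones therefore has conditional mean at least
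$$(1-4\theta^2)^{(h^2-1)/2}\ge\tfrac12.$$
A wrong guess lowers $h$ means. Hence $\phi(k)-\phi(0)\ge k\theta/2$.

Reverse one sign $\sigma_i$. The relative entropy between the two joint laws of the snapshots and the first $h$ steps is at most $16\theta^2(2\alpha N+h)$, because only snapshots with $g=1$ are informative. Suppose this is at most $1/2$. By Pinsker's inequality, each guess is then wrong with probability at least $1/4$ when $\sigma$ is uniform. The expected loss is thus at least $c_1h\theta/8$.

Choose $\theta=16\varepsilon/(c_1h)$, which is admissible for small $\varepsilon_0$. A rule with loss at most $\varepsilon$ must then satisfy
$$2\alpha N+h>\frac{c_1^2h^2}{8192\,\varepsilon^2}.$$
For small $\varepsilon_0$, the right side is at least $2h$. This gives the first term.

*The sensitivity term.* For $\kappa<4$, this term is absorbed by the first. Otherwise, take $k=\lfloor\kappa\rfloor-1\ge\sqrt\kappa$ workers. Worker $j$ moves from $x_j$ to $\tau_jx_j$, where $\tau_j\in\{0,1\}$ is unknown. Add one clock cell $u_0$ and one guess $\gamma_1$ as above.

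The cost is the parity of the workers and the guess, which satisfies (A3). All workers and $u_0$ start at $1$. From time $1$ on, the cost is $\sum_j\tau_j+a_0$ modulo two. A wrong first action therefore loses $\beta\ge1/2$.

Under $\nu$, let all variables be independent, with each worker in state $1$ with probability $2\alpha$ and the others uniform. If $4\alpha N\le\ln k$, then some worker is in state $0$ in all of $x^1,\dots,x^N$ with probability at least
$$1-\exp(-ke^{-4\alpha N})\ge1-e^{-1}.$$
On this event, for uniform $\tau$, the parity of $\tau$ is independent of the data. The expected loss then exceeds $1/8$. For $\varepsilon_0\le1/8$, it follows that $N^*\ge(\ln\kappa)/(8\alpha)$. □

We turn to estimation. Consider the following remapping model, with $\beta=1/2$ and no interaction among the processors.

There are $r$ workers with load $0$ or $1$. Under action $0$, an unloaded worker stays unloaded, and a loaded worker $j$ stays loaded with an unknown probability $q_j$. One further processor follows the known countdown $3\to2\to1\to0\to0$. Its load is one in state $1$ and zero otherwise. Action $1$ sends every processor to state $0$. The cost is
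$$c(x,a)=\tfrac12\big(\text{makespan of }x+\tfrac58a\big),\tag{12}$$
and $\nu$ is uniform.

Here $d=\kappa=1$ and $\alpha=1/8$. By Theorem 3.1, $O(\varepsilon^{-2})$ snapshots suffice for every $r$.

**Theorem 4.2**

(a) *In the model (12), let $\widehat q\in[0,1]^r$ be any estimator based on $N$ snapshots, possibly randomized. Let $\overline\pi$ be an optimal policy for the model with parameter $\widehat q$. If $r$ is sufficiently large and the expected loss of $\overline\pi$ is at most $2^{-14}$ for every $q$ and every initial configuration, then $N\ge\sqrt r/6000$.*

(b) *For any model (1) satisfying (A1) with full coverage, estimate the local laws by their empirical frequencies, arbitrarily for empty lists. Let $\overline\pi$ be a stationary optimal policy of the fitted model. There is a constant $C_1$, depending only on $\beta,\varepsilon,\alpha,m,A$, such that $N\ge C_1\sqrt r$ implies expected loss at most $\varepsilon$ at every initial configuration.*

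Part (b) uses an estimate for resampling.

**Lemma 4.1** *Let $p$ be a law on at most $m$ points. Draw $s$ independent observations from $p$, and then draw $n$ times with replacement from these observations. Let $\psi'$ be the unconditional law of the result, and let $\psi=p^{\otimes n}$. Then*
$$\sum_y\big(\sqrt{\psi'(y)}-\sqrt{\psi(y)}\big)^2\le C(m,n)/s^2.$$

*Proof of Lemma 4.1* Partition $\{1,\dots,n\}$ according to which observation was drawn. A partition $\Pi$ with $|\Pi|$ blocks has probability at most $s^{|\Pi|-n}$. The partition into singletons has probability at least $1-n^2/s$. Fix $y$. The singleton term alone gives $\sqrt{\psi(y)}-\sqrt{\psi'(y)}\le n^2/s$.

Let $t_\Pi$ be the contribution of another partition to $\psi'(y)$, and suppose $t_\Pi>0$. Then $y$ is constant on its blocks. Let $\rho$ be the smallest $p$-probability of a value taken on a block of size at least two. We have $t_\Pi\le\rho/s$. If $\rho>1/s$, we also have $t_\Pi/\psi(y)\le1/(s\rho)$. In either case,
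$$\min\{t_\Pi,\ t_\Pi^2/\psi(y)\}\le s^{-2}.$$
By concavity of the square root,
$$\sqrt{\psi'(y)}-\sqrt{\psi(y)}\le\sum_\Pi\Big(\sqrt{\psi(y)+t_\Pi}-\sqrt{\psi(y)}\Big)\le n^n/s,$$
where the sum is over the other partitions. Summing the squares over the at most $m^n$ values of $y$ completes the proof. □

*Proof of Theorem 4.2* (a) Measure discounted costs in units of $1/4$, and omit the current makespan, which no action affects. Remapping now costs $5/8$. Let $\Gamma$ be the cost of continuing now and acting optimally afterwards. Let $e_t$ be the expected makespan at time $t$ without remapping. For any parameter vector,
$$\tfrac12e_1+\tfrac14e_2\le\Gamma\le\sum_{t\ge1}2^{-t}e_t.$$
The lower bound holds because remapping at time $1$ costs $5/16>1/4$.

If $U$ is the set of loaded workers, put $P_k=1-\prod_{j\in U}(1-q_j^k)$. Then
$$\tfrac14+\tfrac12P_1\le\Gamma\le\tfrac14+\tfrac34P_1\quad\text{with the countdown at }3,\tag{13}$$
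$$\tfrac12+\tfrac14P_2\le\Gamma\le\tfrac12+\tfrac12P_2\quad\text{with the countdown at }2.\tag{14}$$

Let $p=1/(4\sqrt r)$, and draw the $q_j$ independently and uniformly from $\{0,p\}$. Consider three initial configurations, chosen independently of the data given $q$.

1. The countdown is at $3$ and $U=\{j:q_j=0\}$. Then $\Gamma=1/4$, so the correct action is to continue.
2. The countdown is at $3$, and $U$ contains each worker with $q_j=p$ independently with probability $\rho=64/\sqrt r$. Except with probability $e^{-4\sqrt r}$, we have $|U|\ge16\sqrt r$. Then $P_1\ge7/8$ and $\Gamma\ge11/16$, so the correct action is to remap.
3. The countdown is at $2$ and all workers are loaded. Then $P_2\le rp^2=1/16$ and $\Gamma\le17/32$, so the correct action is to continue.

In each case, a wrong first action loses at least $1/64$ in the original units. By hypothesis, for large $r$, the policy $\overline\pi$ departs from each of the three stated actions with probability at most $1/100$.

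Condition on the data and the internal randomness of the method. By Markov's inequality, with probability at least $0.7$, all three conditional failure probabilities are at most $0.1$. Let $D$ be the set of workers that were seen to stay loaded at least once. Since $E|D|\le rNp/2$, we have $|D|\le rNp$ with probability at least $1/2$. Fix a realization with both properties.

Given the data, the $q_j$ are independent. Each $j\in D$ has $q_j=p$, and each $j\notin D$ has $q_j=0$ with probability at least $1/2$. Denote by $\widehat P_k$ the quantity $P_k$ in the fitted model.

In the first configuration, (13) shows that continuing requires $\widehat P_1\le3/4$. Hence
$$\frac{0.9}4\le E\prod_{j\in U}(1-\widehat q_j)\le\exp\Big(-\frac12\sum_{j\notin D}\widehat q_j\Big),$$
so that $\sum_{j\notin D}\widehat q_j\le3$.

In the second configuration, remapping requires $\sum_{j\in U}\widehat q_j\ge\widehat P_1\ge1/2$. Hence $\rho\sum_j\widehat q_j\ge0.45$. For large $r$, these two bounds give $\sum_{j\in D}\widehat q_j\ge\sqrt r/150$.

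In the third configuration, (14) shows that continuing requires $\widehat P_2\le1/2$. Hence $\sum_j\widehat q_j^{\,2}\le\ln2<1$. By the Cauchy–Schwarz inequality,
$$\frac r{150^2}\le\Big(\sum_{j\in D}\widehat q_j\Big)^2\le|D|\le\frac{N\sqrt r}4.$$
This proves (a).

(b) Let $\overline Q$ denote the optimal Q-values of the fitted model. Fix $\eta\in(0,1)$, and take $n$ from (2) with $\eta$ in place of $\varepsilon$. Draw $n$ outcomes independently from each fitted local law, form maps from them as in Sect. 2, and compute $Q_0$ by (3). Given the data, these maps are exact samples for the fitted model. Lemma 3.1 gives $E|Q_0-\overline Q|(y,a)\le\eta/2$ for every $(y,a)$.

There are at most $r/\alpha$ lists. Except with probability $(r/\alpha)e^{-\alpha N/8}$, each has at least $\alpha N/2$ entries. The lists are independent given $\mathcal G$, and squared Hellinger distance is subadditive over products. By Lemma 4.1, the total variation distance between the law of the resampled maps and that of exact samples for the true model is at most
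$$\tau=\frac r\alpha e^{-\alpha N/8}+\frac{2\sqrt{C(m,n)r/\alpha}}{\alpha N}.$$
A second application of Lemma 3.1 gives $E|Q_0-Q^*|(y,a)\le\eta/2+\tau$. If $N/\sqrt r$ exceeds a constant independent of $r$, then $\tau\le\eta$. In that case,
$$E|\overline Q-Q^*|(y,a)\le2\eta\quad\text{for every }(y,a).$$

The loss of $\overline\pi$ equals $\sum_t\beta^tE_x^{\overline\pi}[Q^*(X_t,a_t)-J^*(X_t)]$. The quantity in brackets is at most one, and it is at most $2\sum_a|\overline Q-Q^*|(X_t,a)$. Comparing with uniform actions as before, we bound the expected loss by
$$\sum_{t\ge0}\beta^t\min\{1,\,4\eta A^{t+1}\}.$$
This is at most $\varepsilon$ for a value of $\eta$ depending only on $\beta,\varepsilon,A$. □

**Remark 4.1** A fitted model uses the same number $\widehat q_j$ at every step. To predict one step correctly in aggregate, it must give substantial weight to the few workers on which a rare transition was seen. It then predicts that those same workers will repeat the transition. Recursion (3) uses different observations in different phases and avoids this error.

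Recursion (3) can itself be viewed as dynamic programming in an empirical model that changes with time. Theorem 4.2(a) concerns estimation within the true, time-homogeneous family.

## 5 Further Remarks

Under local coverage, with the other parameters fixed, the dependence on the number of processors is now determined. The required number of snapshots is bounded for makespan costs. It is of order $\log r$ for the worst bounded cost. It is of order $\sqrt r$, in the worst case, if one estimates the transition probabilities and then optimizes. This gives a precise form to the preference for Q-learning expressed in [2].

The guarantees hold in expectation for each initial configuration chosen independently of the data. They are not asserted for all configurations simultaneously. The neighborhoods and the cost must be known. Finally, (4) contains $\ln A$, so it is free of $r$ for global decisions such as remapping, and it becomes linear in $r$ if every processor has its own action.

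Two questions remain. The lower bound in Theorem 4.1 uses general two-action systems, and the reset structure of remapping may permit a smaller power of $H$. It would also be useful to know what can be learned when the neighborhoods are unknown.
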